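\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator{\EX}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sinc}{sinc}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\title{\textbf{Information-Theoretic Lower Bounds for Zero-Order Estimation of Integrals}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many oracle queries are needed to integrate a function over the $d$-dimensional unit cube when all of its partial derivatives are bounded by one. Every deterministic algorithm with error $\epsilon$ needs at least $(1-\epsilon)1.02^d$ exact function values. This proves a conjecture of Wo\'zniakowski from 2003. We also determine the logarithm of the query complexity up to a constant factor, for this class and for related ones, and show that finite differences attain it. For randomized algorithms with $T$ queries and noise variance $\sigma^2\ge0$, the minimax error is $(1+o(1))\sqrt{(1+\sigma^2)/T}$ whenever $T\to\infty$ and $\log T=o(d^{1/5})$. This remains true if the oracle also returns exact derivatives up to any fixed order. Plain Monte Carlo is therefore minimax optimal in this range, including its constant. It stays optimal up to a logarithmic factor for exponentially many queries.
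\end{abstract}

\section{Introduction}

Derivatives and integrals are the two quantities most often computed from the values of a function. Alabdulkareem and Honorio \cite{AH} studied the first in a minimax framework. They gave a lower bound for gradient estimation with a zero-order stochastic oracle, and compared it with the rate of finite differences for functions with bounded third partial derivatives. They closed by proposing the same study for integrals, with the approximation of expectations in mind.

For integrals there is an obvious baseline. Averaging $T$ noisy values at random points has error at most $\sqrt{(1+\sigma^2)/T}$ for every function bounded by one. Sparse grids, quasi-Monte Carlo rules and control variates all try to use smoothness, either to remove the randomness or to reduce this error. The basic question is whether smoothness alone can do either in high dimension. The standard test case is the class of functions whose partial derivatives of \emph{every} order are bounded by one.

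Wo\'zniakowski \cite{W03} conjectured that deterministic integration in this class cannot be done with a number of queries polynomial in $d$ and $1/\epsilon$. The question appears as Open Problem~2 in \cite{NW08}. Wojtaszczyk \cite{Woj} showed that the number of queries cannot be bounded independently of $d$. Exponential lower bounds are known for uniform approximation in the same class \cite{NW09}, and for integration when only finitely many derivatives are bounded \cite{HNUW1} or when the bounds grow faster than factorially with the order \cite{HNUW2}. These two integration results use functions that vanish on a neighborhood of the queries. The classical lower bounds for randomized integration \cite{Bak,Mathe} similarly use functions with disjoint supports. Neither is available here, because every function in the class is analytic. Vyb\'iral \cite{Vyb} and Hinrichs, Krieg, Novak and Vyb\'iral \cite{HKNV} overcame analyticity in certain Hilbert spaces, by a variant of Schur's product theorem. The unit balls of those spaces contain exponentially large functions, so their bounds do not transfer by inclusion. We know of no earlier superpolynomial lower bound for unrestricted integration algorithms in Wo\'zniakowski's class.

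We make three contributions. First, we prove the conjecture, with an exponential lower bound. The hard function is the squared power function of kernel interpolation, whose integral obeys an eigenvalue bound of Micchelli and Wahba \cite{MW}. The new observation is that all its derivatives satisfy uniform bounds that do not depend on the number or position of the queries. Second, we show that this method is tight up to a constant in the exponent, and that finite differences match it. Third, we show that randomized algorithms cannot improve on plain Monte Carlo even by a constant factor, until the number of queries is exponential in a power of $d$. For this we encode a bit string in a random analytic function, in such a way that $T$ exact queries can be simulated by reading only $T$ bits.

\section{Zero-Order Oracle and Model Definition}

Let $\mathbb{S}=[-\frac12,\frac12]^d$. The quantity to be estimated is $I(f)=\int_{\mathbb S}f(x)\,dx$. For $K>0$ define
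\begin{align*}
\F_K&=\{f\in C^\infty(\mathbb S):\ \|\partial^\alpha f\|_\infty\le K^{|\alpha|}\text{ for all }\alpha\in\mathbb N_0^d\},\\
\mathcal D&=\{f\in C^\infty(\mathbb S):\ \|\partial_{u_1}\cdots\partial_{u_j}f\|_\infty\le1\text{ for all }j\ge0\text{ and all unit vectors }u_1,\dots,u_j\}.
\end{align*}
Wo\'zniakowski's class is $\F_1$, and $\mathcal D\subset\F_1$.

When queried at $x\in\mathbb S$, the zero-order oracle returns $f(x)+\sigma\zeta$, where $\zeta$ is a fresh standard Gaussian. We call it exact if $\sigma=0$. Our lower bounds also cover the stronger \emph{oracle of order $r$}, which in addition returns the exact values $\partial^\alpha f(x)$ for $1\le|\alpha|\le r$. A model makes $T$ adaptive queries and outputs a number $\widehat I$. We assume only that its rules are measurable.

Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line. Unmarked norms are Euclidean, also for matrices and tensors.

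\subsection{Error Definition and Minimax Error}

For a class $\F$ and an oracle of order $r$, define
\[
\epsilon^{\det}_T(\F,r)=\inf\ \sup_{f\in\F}|\widehat I-I(f)|,
\qquad
\epsilon^*_T(\F,\sigma,r)=\inf\ \sup_{f\in\F}\big(\EX[(\widehat I-I(f))^2]\big)^{1/2}.
\]
The first infimum is over deterministic models with an exact oracle. The second is over all randomized models. The deterministic query complexity is
\[
N(\F,\epsilon)=\min\{T:\ \epsilon^{\det}_T(\F,0)\le\epsilon\}.
\]

\subsection{Finite Difference and Monte Carlo Methods}

The finite difference method (FDM) of degree $m$ and step $h$ queries the $\binom{d+m}{m}$ points $h\alpha$ with $|\alpha|\le m$. It estimates each $\partial^\alpha f(0)$ by a forward difference quotient and integrates the resulting Taylor polynomial. With an exact oracle, these quotients converge as $h\to0$ uniformly over $\F_K$, since the derivatives up to order $m+1$ are uniformly bounded. Let $f_m$ be the true Taylor polynomial of degree $m$ at $0$. For each of our classes we obtain
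\begin{equation}\label{eq:fdm}
\sup_{f\in\F}|I(f-f_m)|<\epsilon\quad\Longrightarrow\quad N(\F,\epsilon)\le\binom{d+m}{m}.
\end{equation}

The Monte Carlo method averages the oracle values at $T$ independent uniform points. It is unbiased and each term has variance at most $1+\sigma^2$. Hence
\begin{equation}\label{eq:mc}
\epsilon_T^*(\F_K,\sigma,r)\le\sqrt{(1+\sigma^2)/T}.
\end{equation}

\section{Main Results}

Our first result is the curse of dimensionality for deterministic models. It holds for every fixed $K$, however small.

\begin{theorem}\label{thm:curse}
Let $K>0$ and $\gamma_K=\frac12+\frac{|\sin(K/2)|}{K}<1$. For all $d\ge1$ and $T,r\ge0$,
\[
\epsilon_T^{\det}(\F_K,r)\ \ge\ 1-T\,\gamma_K^d\sum_{0\le j\le r/2}\binom dj .
\]
In particular, $N(\F_1,\epsilon)\ge(1-\epsilon)\,1.02^d$ for all $\epsilon\in(0,1)$.
\end{theorem}

The bound is the same for $r=0$ and $r=1$, so exact gradients do not weaken it. In $\F_1$, at least $(1-\epsilon)1.01^d$ queries are needed even if each one returns all derivatives up to order $d/500$.

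Next we determine the exponent.

\begin{theorem}\label{thm:fdm}
Let $d\ge C$ and $0<\epsilon\le\frac12$. The following hold with absolute implied constants, and in each case FDM attains the upper bound.
\begin{enumerate}
\item[(a)] If $K\ge1$, then
\[
\log N(\F_K,\epsilon)=\Theta\Big(d\,\log\Big(1+K+\frac{\log(1/\epsilon)}{d}\Big)\Big).
\]
\item[(b)] If $C/\sqrt d\le K\le1$ and $\epsilon\ge e^{-K^2d}$, then $\log N(\F_K,\epsilon)=\Theta\big(K^2d\log(2/K)\big)$.
\item[(c)] If $\epsilon\ge e^{-\sqrt d}$, then $\log N(\mathcal D,\epsilon)=\Theta\big(\sqrt d\,\log d\big)$.
\end{enumerate}
\end{theorem}

The lower bounds are the new part. The upper bounds follow the Taylor argument of \cite{HNUW2}, where $\mathcal D$ was shown to have subexponential complexity. Part (c) shows that this complexity is nevertheless not quasi-polynomial.

We now turn to randomized models and to the stochastic oracle. Here we find the minimax error together with its constant.

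\begin{theorem}\label{thm:mc}
Let $\delta\in(0,1)$, $\sigma\ge0$ and $r\ge0$. If $T\ge C(1+\sigma^2)/\delta^3$ and $d\ge C(r+1)^4(\log T)^5/\delta^2$, then
\[
(1-\delta)\sqrt{\frac{1+\sigma^2}{T}}\ \le\ \epsilon_T^*(\F_1,\sigma,r)\ \le\ \sqrt{\frac{1+\sigma^2}{T}} .
\]
\end{theorem}

The Monte Carlo bound uses only $|f|\le1$. Thus, in this range, bounds on all derivatives and exact access to gradients and Hessians are asymptotically worth nothing in the worst case. At the price of one logarithm, the range can be made exponential.

\begin{theorem}\label{thm:range}
If $2\le T\le e^{cd}$, $\sigma\ge0$ and $r\le1$, then $\epsilon_T^*(\F_1,\sigma,r)\ge c/(\sqrt T\log T)$.
\end{theorem}

For $\sigma=0$ this range is optimal up to the value of $c$. Indeed, by Theorem~\ref{thm:fdm}(a), FDM has error at most $1/T$ once $T\ge e^{Cd}$.

\section{Proof of Theorem~\ref{thm:curse}: The Curse of Dimensionality}

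We map the cube smoothly into a Euclidean space of large dimension. The images of the queries span a small subspace. The squared distance to that subspace is invisible to the model, and we show that it is smooth and has a large integral.

\subsection{Lower Bounding the Error by Eigenvalues}

\begin{lemma}\label{lem:eig}
Let $\psi:\mathbb S\to\mathbb C^n$ be smooth, and let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\rho=\int_{\mathbb S}\psi(x)\psi(x)^*dx$. Suppose that for each $x$ the vectors $\partial^\beta\psi(x)$ with $|\beta|\le r/2$ span a space of dimension at most $\nu$. If $\|\partial^\beta\psi(x)\|\le(K/2)^{|\beta|}$ for all $x$ and $\beta$, then
\[
\epsilon^{\det}_T(\F_K,r)\ \ge\ \sum_{k>T\nu}\lambda_k\ \ge\ \tr\rho-T\nu\lambda_1 .
\]
The same bound holds for $\mathcal D$ if instead $\|\partial_{u_1}\cdots\partial_{u_j}\psi(x)\|\le2^{-j}$ for all $x$, all $j\ge0$ and all unit vectors $u_1,\dots,u_j$.
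\end{lemma}

\begin{proof}
Run the model on the zero function and let $x_1,\dots,x_T$ be its queries. Let $V$ be the span of the vectors $\partial^\beta\psi(x_t)$ with $|\beta|\le r/2$ and $t\le T$. Then $\dim V\le T\nu$. Let $U$ be the orthogonal projection onto $V^\perp$, and set
\[
f(x)=\|U\psi(x)\|^2 .
\]
By Leibniz's rule,
\begin{equation}\label{eq:leibniz}
\partial^\alpha f=\sum_{\beta\le\alpha}\binom\alpha\beta\big\langle U\partial^\beta\psi,\ U\partial^{\alpha-\beta}\psi\big\rangle .
\end{equation}
Since $U$ is a contraction, $|\partial^\alpha f|\le2^{|\alpha|}(K/2)^{|\alpha|}$. Hence $\pm f\in\F_K$. Under the second hypothesis, the same computation with directional derivatives gives $\pm f\in\mathcal D$.

If $|\alpha|\le r$, then in each term of \eqref{eq:leibniz} one of $\beta$ and $\alpha-\beta$ has order at most $r/2$. Therefore $\partial^\alpha f(x_t)=0$ for all $t$. By induction on $t$, the model makes the same queries and gives the same output on $f$, $-f$ and $0$. Its error on one of $\pm f$ is thus at least $I(f)$. Finally, $I(f)=\tr(U\rho)$, and the trace of $\rho$ on $V$ is at most the sum of its $T\nu$ largest eigenvalues.
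\end{proof}

We will mostly use product maps $\psi(x)=\chi(x(1))\otimes\cdots\otimes\chi(x(d))$, where $x(i)$ is the $i$-th coordinate of $x$. For these,
\begin{equation}\label{eq:product}
\|\partial^\beta\psi(x)\|=\prod_{i=1}^d\|\chi^{(\beta_i)}(x(i))\|,
\qquad
\rho=\rho_1^{\otimes d},
\qquad
\rho_1=\int_{-1/2}^{1/2}\chi(t)\chi(t)^*dt .
\end{equation}

\subsection{Concluding the Proof of Theorem~\ref{thm:curse}}

Take the product map with
\begin{equation}\label{eq:circle}
\chi(t)=\begin{pmatrix}\cos(Kt/2)\\ \sin(Kt/2)\end{pmatrix},
\qquad
\rho_1=\diag\Big(\frac12+\frac{\sin(K/2)}K,\ \frac12-\frac{\sin(K/2)}K\Big).
\end{equation}
By \eqref{eq:product}, $\|\partial^\beta\psi\|=(K/2)^{|\beta|}$, $\tr\rho=1$ and $\lambda_1=\gamma_K^d$. Since $\chi''$ is a multiple of $\chi$, only the indices $\beta\in\{0,1\}^d$ contribute to the span. We may therefore take $\nu=\sum_{j\le r/2}\binom dj$, and Lemma~\ref{lem:eig} gives the first claim. The second follows from $\gamma_1=0.9794\ldots<1/1.02$. \qed

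\section{Proof of Theorem~\ref{thm:fdm}: Rate and Optimality of Finite Differences}

Write $\ell=\log(1/\epsilon)$. In this section $r=0$, so Lemma~\ref{lem:eig} applies with $\nu=1$.

\subsection{Upper Bounding the Error of Finite Differences}

We apply \eqref{eq:fdm}, using $n!\ge(n/e)^n$ and $\binom nk\le(en/k)^k$.

For (a), let $m=\lceil4Kd+\ell\rceil$. Since $\|x\|_1\le d/2$ on $\mathbb S$, Taylor's theorem gives
\[
|f-f_m|\le\frac{(Kd/2)^{m+1}}{(m+1)!}\le e^{-(m+1)}<\epsilon .
\]
Hence $\log N\le d\log(e(1+m/d))$, which has the claimed order.

For (b), the same remainder bound shows that the Taylor series converges uniformly to $f$. Monomials with an odd exponent integrate to zero. With $m=\lceil2K^2d\rceil$ we get
\[
|I(f-f_{2m})|\le\sum_{|\alpha|>m}\prod_{i=1}^d\frac{(K/2)^{2\alpha_i}}{(2\alpha_i+1)!}
\le\sum_{n>m}\frac{(K^2d/4)^n}{n!}\le\sum_{n>m}e^{-n}<\epsilon .
\]
Hence $\log N\le2m\log\big(e(1+\frac d{2m})\big)=O(K^2d\log(2/K))$.

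For (c), let $m=\lceil4\sqrt d\rceil$. Since $\|x\|\le\sqrt d/2$ on $\mathbb S$, the remainder is at most $(\sqrt d/2)^{m+1}/(m+1)!<\epsilon$. Hence $\log N=O(\sqrt d\log d)$.

\subsection{Lower Bounding the Complexity for Partial Derivatives}

For (a), it suffices to prove three bounds and take the largest.

First, $\F_1\subseteq\F_K$, so Theorem~\ref{thm:curse} gives $\log N\ge cd$.

Second, let $k=\lceil K/(2\pi)\rceil$ and $\chi(t)=k^{-1/2}\big(e^{2\pi i(j-(k-1)/2)t}\big)_{j=0}^{k-1}$. The frequencies are at most $\pi(k-1)\le K/2$ in absolute value, and $\rho_1=\Id/k$. Lemma~\ref{lem:eig} gives $N\ge k^d/2\ge(K/(2\pi))^d/2$.

Third, suppose that $\ell/d$ exceeds a large constant, and let $k=\lfloor\sqrt{\ell/d}\rfloor$. Let $L_j$ be the orthonormal Legendre polynomials on $[-\frac12,\frac12]$, and take $\chi=(2k)^{-2k}(L_0,\dots,L_{k-1})$. We have $|L_j|\le\sqrt{2j+1}$. By Markov's inequality for polynomials, each differentiation multiplies the uniform norm by at most $2k^2$. For $n<k$ this gives
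\[
\|\chi^{(n)}\|\le(2k)^{-2k}\,k\,(2k^2)^n\le2^{-n},
\]
and higher derivatives vanish. Moreover $\rho=(2k)^{-4kd}\,\Id$ in dimension $k^d$. If $T<k^d$, the error is therefore at least $(2k)^{-4kd}>e^{-k^2d}\ge\epsilon$. So $N\ge k^d$, and (a) follows.

For (b), use \eqref{eq:circle} again. The smaller eigenvalue $\eta$ of $\rho_1$ lies in $[K^2/50,K^2/48]$. The eigenvalues of $\rho$ are $\eta^j(1-\eta)^{d-j}$, with multiplicity $\binom dj$. Those with $j\ge\eta d/2$ are each at most $\eta^{\eta d/2}$. By Chebyshev's inequality for the binomial distribution, their sum is at least $3/4$ when $\eta d\ge16$. The error is thus at least $\frac34-T\eta^{\eta d/2}$. This gives $N\ge\frac14\eta^{-\eta d/2}$, as required.

\subsection{Lower Bounding the Complexity for Directional Derivatives}

For (c), write $\R^{d+1}=\R e_0\oplus\R^d$ and let $H(x)=(xe_0^\top-e_0x^\top)/\sqrt d$. With $\theta_x=\|x\|/\sqrt d$ and $\hat x=x/\|x\|$, define
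\[
\xi(x)=e^{H(x)}e_0=\cos\theta_x\,e_0+\sin\theta_x\,\hat x .
\]
By Duhamel's formula, $\partial_{u_1}\cdots\partial_{u_j}e^{H(x)}$ is a sum of $j!$ integrals over a simplex of volume $1/j!$. Each integrand is a product of orthogonal matrices and of $H(u_1),\dots,H(u_j)$, which have operator norm $d^{-1/2}$. So the directional derivatives of $\xi$ of order $j$ have norm at most $d^{-j/2}$.

Let $m=\lfloor\sqrt d/2\rfloor$ and $n=\lfloor m/100\rfloor$. In $(\R e_0\oplus\R^d)^{\otimes m}$, let $Q$ be the orthogonal projection onto the summands in which at least $n$ factors are $\R^d$. Set $\psi=Q\,\xi^{\otimes m}$. By Leibniz's rule, its directional derivatives of order $j$ have norm at most $(m/\sqrt d)^j\le2^{-j}$. Also
\begin{equation}\label{eq:overlap}
\langle\psi(x),\psi(y)\rangle=\sum_{j\ge n}\binom mj(\cos\theta_x\cos\theta_y)^{m-j}\big(\sin\theta_x\sin\theta_y\,\langle\hat x,\hat y\rangle\big)^j ,
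\end{equation}
which is at most $|\langle\hat x,\hat y\rangle|^n$ in absolute value.

Let $x$ and $y$ be independent and uniform on $\mathbb S$. By Hoeffding's inequality, $\theta_x\in[\frac14,\frac12]$ except with probability $e^{-cd}$, and then $\sin^2\theta_x>0.06$. By \eqref{eq:overlap}, $\|\psi(x)\|^2$ is the probability that a $\mathrm{Binomial}(m,\sin^2\theta_x)$ variable is at least $n$. Hence $\tr\rho\ge3/4$ for large $d$.

Hoeffding's inequality also gives $|\langle x,\hat y\rangle|\le d^{1/3}/4$ except with probability $2e^{-d^{2/3}/8}$. When both events hold, $|\langle\hat x,\hat y\rangle|\le d^{-1/6}$. Therefore
\[
\lambda_1^2\le\tr\rho^2=\EX\langle\psi(x),\psi(y)\rangle^2\le d^{-n/3}+Ce^{-cd^{2/3}}\le e^{-c\sqrt d\log d}.
\]
Lemma~\ref{lem:eig} gives $N\ge1/(4\lambda_1)$, which completes the proof. \qed

\section{Proof of Theorem~\ref{thm:mc}: Minimax Optimality of Monte Carlo}

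The upper bound is \eqref{eq:mc}. For the lower bound we divide the cube into $M$ cells and give each cell a hidden sign. An analytic bump cannot vanish outside its cell, so one exact value of a sum of such bumps could reveal every sign. We prevent this by adding products of \emph{different} bumps, with very large Gaussian coefficients. These products are so small that the function barely changes. Yet they hide all but $T$ of the signs from any $T$ queries.

It suffices to prove the lower bound with $1-C\delta$ in place of $1-\delta$, for $\delta\le\frac14$ and $T\ge(1+\sigma^2)/\delta^3$. Choose the integer $D$ so that $M=2^D$ lies in $[T^2,2T^2)$, and set
\[
p=r+2,\qquad q=(p+3)D .
\]
Then $M\ge T+1$, $M\ge1/\delta$ and $4^{-q}=M^{-2p-6}$. The hypothesis on the dimension gives $d\ge Cp^4D^5/\delta^2$, with $C$ as large as we wish.

\subsection{Defining the Function Space}

With $\sinc w=(\sin w)/w$, let
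\[
S(u)=\int_{-\infty}^{u/(2pq)-2}\sinc^{2q}w\,dw\ \Big/\int_{-\infty}^\infty\sinc^{2q}w\,dw .
\]
This function is entire of exponential type at most $1/p$, and it increases from $0$ to $1$ on $\R$. The integrand is at least $2/3$ for $|w|\le q^{-1/2}$. Its integral over $w\ge2$ is at most $2^{1-2q}/(2q-1)$. Using also its symmetry, we get
\begin{equation}\label{eq:step}
S(u)\le4^{-q}\ \text{ for }u\le0,\qquad S(u)\ge1-4^{-q}\ \text{ for }u\ge8pq,\qquad S(u)+S(-u)\le1 .
\end{equation}

Fix $D$ disjoint blocks of $b=\lfloor d/D\rfloor$ coordinates, and let $u_i(x)$ be the sum of the coordinates of $x$ in block $i$. Define $v:\R^d\to[0,1]^M$ by
\[
v_j(x)=\prod_{i=1}^DS\big(j_i\,u_i(x)\big),\qquad j\in\{-1,+1\}^D .
\]
For a tensor $A\in(\R^M)^{\otimes p}$, put
\[
F_A(x)=\langle A,\ v(x)^{\otimes p}\rangle .
\]
We call the entries $A_{j\cdots j}$ diagonal. For $a\in\R^M$, let $\diag(a)$ be the tensor with diagonal $a$ and zeros elsewhere. Let $W$ be the linear map that multiplies the diagonal entries by $M^{-4}$ and all other entries by $M^{p+2}$. Let $G$ be a tensor of independent standard Gaussians. For $\omega\in\{-1,+1\}^M$, our random function is
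\[
f_\omega=F_{\diag(\omega)+WG}.
\]
Write $\bar\omega$ for the average of the entries of $\omega$.

\begin{lemma}\label{lem:valid}
There is $\kappa\in[1-\delta,1]$ such that, with probability at least $1-1/M$ over $G$, for all $\omega$ and $\alpha$,
\[
\|\partial^\alpha f_\omega\|_\infty\le1+1/M\qquad\text{and}\qquad|I(f_\omega)-\kappa\bar\omega|\le1/M .
\]
\end{lemma}

\begin{proof}
We have $f_\omega=\sum_j\omega_jv_j^p+F_{WG}$. By \eqref{eq:step}, $\sum_jv_j^p\le\sum_jv_j\le1$ on $\R^d$. An off-diagonal entry of $v^{\otimes p}$ contains a factor $S(u_i)S(-u_i)$ for some $i$, so it is at most $4^{-q}$. Hence
\[
\EX\sup_{\R^d}|F_{WG}|\le M\cdot M^{-4}+M^p\cdot M^{p+2}\cdot4^{-q}\le M^{-2}.
\]
With probability at least $1-1/M$ this supremum is at most $1/M$. Then $|f_\omega|\le1+1/M$ on all of $\R^d$.

Bernstein's inequality \cite[Ch.~11]{Boas} states that an entire function $g$ of exponential type at most $\tau$ that is bounded on $\R$ satisfies $\sup_\R|g'|\le\tau\sup_\R|g|$. Each variable enters each term of $f_\omega$ through at most $p$ factors of type $1/p$. So $f_\omega$ and its derivatives have type at most one in each variable. Applying Bernstein's inequality one derivative at a time proves the first claim.

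Let $\kappa=I(\sum_jv_j^p)\le1$. By symmetry $I(v_j^p)=\kappa/M$ for every $j$, which gives the second claim. It remains to bound $\kappa$ from below. For uniform $x$, the Berry--Esseen theorem gives $P[|u_i(x)|\le8pq]\le Cpq/\sqrt b$. By \eqref{eq:step} and the lower bound on $d$,
\[
\kappa\ge\big(1-CDpq/\sqrt b\big)(1-4^{-q})^{pD}\ge1-\frac\delta2-\frac1{2M}\ge1-\delta . \qedhere
\]
\end{proof}

\subsection{Simulating the Oracle}

We use a standard fact about adaptive Gaussian measurements.

\begin{lemma}\label{lem:gauss}
Let $Z\sim\mathcal N(\mu,\Id)$ in a finite-dimensional Euclidean space. Let $P_0=0,P_1,\dots,P_T$ be orthogonal projections onto increasing subspaces, where $P_t$ is determined by $P_1Z,\dots,P_{t-1}Z$. Put $Q_t=P_t-P_{t-1}$. Given $P_1Z,\dots,P_{t-1}Z$, the increment $Q_tZ$ has law $\mathcal N(Q_t\mu,Q_t)$. Consequently, the KL divergence between the laws of the observations under means $\mu$ and $\mu'$ is $\frac12\EX_\mu\|P_T(\mu-\mu')\|^2$.
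\end{lemma}

\begin{proof}
Suppose that, given the first $t-1$ observations, $(\Id-P_{t-1})(Z-\mu)$ is a standard Gaussian on the kernel of $P_{t-1}$. This holds for $t=1$. Under this conditioning $Q_t$ is fixed, so $Q_t(Z-\mu)$ and $(\Id-P_t)(Z-\mu)$ are independent standard Gaussians on their subspaces. This proves the first claim and continues the induction. The second claim is the chain rule for KL divergence.
\end{proof}

The next lemma is the main step.

\begin{lemma}\label{lem:sim}
Consider any procedure that makes $T$ exact queries of order $r$ to $f_\omega$. There is a randomized simulator that reads at most $T$ entries of $\omega$ and, for every $\omega$, produces a transcript within total variation distance $1/M$ of the true one.
\end{lemma}

\begin{proof}
We may condition on the internal randomness of the procedure. Let
\[
\mu_a=W^{-1}\diag(a)\quad\text{for }a\in\R^M,\qquad Z=\mu_\omega+G .
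\]
Each number returned by the oracle has the form $\langle W\Gamma,Z\rangle$, where $\Gamma=\partial^\alpha(v^{\otimes p})(x_s)$ and $|\alpha|\le r$. Let $P_t$ be the orthogonal projection onto the span of these tensors $W\Gamma$ for $s\le t$. The first $t$ answers determine $P_tZ$ and are determined by it, so Lemma~\ref{lem:gauss} applies.

\emph{The simulator.} Let $U_t$ be the orthogonal projection of $\R^M$ onto the orthogonal complement of $v(x_1),\dots,v(x_t)$. Define
\[
J_t=\Big\{j:\ (U_t)_{jj}<\frac1{T+1}\Big\}.
\]
These sets increase with $t$. The matrix $\Id-U_T$ has a nonnegative diagonal and trace at most $T$. Its diagonal entries on $J_T$ exceed $T/(T+1)$. Hence $|J_T|\le T$.

On receiving $x_t$, the simulator reads any unread entries of $\omega$ in $J_t$. Let $\omega^t$ equal $\omega$ on $J_t$ and zero elsewhere. The simulator draws the increment $Q_tZ$ from $\mathcal N(Q_t\mu_{\omega^t},Q_t)$, and computes its answer from the sum of the increments so far.

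\emph{The error in one step.} Fix the past. Write $U=U_t$ and $a=\omega-\omega^t$, and let $e_j$ be the standard basis vectors of $\R^M$. Consider the tensor
\[
E=\sum_{j\notin J_t}\frac{a_j}{U_{jj}^{\,p-1}}\ e_j\otimes(Ue_j)^{\otimes(p-1)} .
\]
It has three properties.
\begin{enumerate}
\item Its diagonal is exactly $a$. Indeed, only the $j$-th term contributes to the entry $E_{j\cdots j}$, and $a$ vanishes on $J_t$.
\item Its terms are orthogonal and $\|Ue_j\|^2=U_{jj}$. Hence $\|E\|^2\le M(T+1)^{p-1}\le M^p$.
\item The function $F_E$ is a linear combination of the functions $v_j(x)\,(Uv(x))_j^{\,r+1}$, and $Uv(x_s)=0$ for $s\le t$. So all derivatives of $F_E$ of order at most $r$ vanish at $x_1,\dots,x_t$. Equivalently, $P_tW^{-1}E=0$.
\end{enumerate}
By the first property, $E-\diag(a)$ is the off-diagonal part of $E$. On such tensors $W^{-1}$ is multiplication by $M^{-p-2}$. Using the other two properties,
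\[
\|Q_t(\mu_\omega-\mu_{\omega^t})\|=\big\|Q_tW^{-1}\big(\diag(a)-E\big)\big\|\le M^{-p-2}\|E\|\le M^{-3}.
\]
Given the same past, the true and simulated increments are standard Gaussians on the same subspace, up to shifts that differ by at most $M^{-3}$. Their total variation distance is at most $M^{-3}$. Coupling the $T$ steps in turn bounds the total distance by $TM^{-3}\le1/M$.
\end{proof}

\subsection{Concluding the Proof of Theorem~\ref{thm:mc}}

Draw $\theta$ so that $(1+\theta)/2\sim\mathrm{Beta}(\sqrt T/2,\sqrt T/2)$. Given $\theta$, let the entries of $\omega$ be independent signs with mean $\theta$. Independently, draw $z\in[-\delta,\delta]$ with density $\delta^{-1}\cos^2(\pi z/(2\delta))$. We use two classical facts about squared error.
\begin{itemize}
\item The Bayes risk for estimating $\theta$ from $T$ of the signs is $(1+\sqrt T)^{-2}$ \cite{HL}.
\item The Bayes risk for estimating $z$ from $y_t=z+\sigma\zeta_t$, $t\le T$, is at least $\sigma^2/(T+\pi^2\sigma^2/\delta^2)$. This is the van Trees inequality \cite{GL}, since the prior has Fisher information $\pi^2/\delta^2$.
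\end{itemize}

Take a model with worst-case error $\epsilon$ on $\F_1$. We may clip its output to $[-1,1]$. Run it on
\[
g=(1-2\delta)f_\omega+z .
\]
Put $\kappa'=(1-2\delta)\kappa$ and $Y=\kappa'\bar\omega+z\in[-1,1]$. On the event of Lemma~\ref{lem:valid}, which depends only on $G$, we have $g\in\F_1$ and $|I(g)-Y|\le1/M$. Hence
\[
\EX(\widehat I-Y)^2\le(\epsilon+1/M)^2+4/M .
\]

The $t$-th noisy value is $(1-2\delta)f_\omega(x_t)+y_t$, and the derivatives of $g$ do not involve $z$. Given $y_1,\dots,y_T$, the model is therefore a procedure making exact queries to $f_\omega$. Replace these queries by the simulator of Lemma~\ref{lem:sim}. This increases the mean squared error by at most $4/M$. Since $\EX(\bar\omega-\theta)^2\le1/M$, the simulated output estimates $\kappa'\theta+z$ with root mean squared error at most
\[
\epsilon+\frac1M+\sqrt{\frac8M}+\frac1{\sqrt M}\le\epsilon+\frac5T .
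\]

We may assume that the simulator reads exactly $T$ distinct entries. Given $\theta$, the successive values it reads are independent signs with mean $\theta$, however their positions are chosen. They are also independent of $z$, the $y_t$ and all internal randomness. The two estimation problems are thus independent, and their Bayes risks add:
\[
\Big(\epsilon+\frac5T\Big)^2\ \ge\ \frac{\kappa'^2}{(1+\sqrt T)^2}+\frac{\sigma^2}{T+\pi^2\sigma^2/\delta^2}.
\]
Since $\kappa'\ge1-3\delta$ and $T\ge(1+\sigma^2)/\delta^3$, we conclude that $\epsilon\ge(1-C\delta)\sqrt{(1+\sigma^2)/T}$. \qed

\section{Proof of Theorem~\ref{thm:range}: Lower Bound for Exponentially Many Queries}

A model can add noise and discard gradients by itself, so we may take $\sigma=0$ and $r=1$. Let $D$ be the least integer with $\gamma_1^D\le1/(1024\,T)$. Then $D=\Theta(\log T)$, and $D\le d$ if $c$ is small. Let $\psi$ be the product map \eqref{eq:circle} on the first $D$ coordinates, with $K=1$. For a $2^D\times2^D$ matrix $G$ of independent standard Gaussians, define
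\[
X(x)=\psi(x)^\top G\,\psi(x),\qquad f_\pm=\pm a+sX,\qquad s=\frac1{4D},\qquad a=\frac s{4\sqrt T}.
\]

We first check that $f_\pm$ usually lies in $\F_1$. The Gaussian process $X$ has variance one, and
\[
\EX(X(x)-X(y))^2=2-2\prod_{i\le D}\cos^2\frac{x(i)-y(i)}2\le2\sum_{i\le D}\sin^2\frac{x(i)-y(i)}2 .
\]
The right side is the increment variance of the process $2^{-1/2}\sum_{i\le D}(g_i\cos x(i)+g_i'\sin x(i))$, where $g_i,g_i'$ are independent standard Gaussians. That process has expected supremum at most $D$. The Sudakov--Fernique inequality gives $\EX\sup_{\R^d}X\le D$, and Gaussian concentration then gives $P[\sup_{\R^d}|X|>2D]\le2e^{-D^2/2}\le1/16$; see \cite[Ch.~2]{AT}. Outside this event, $|f_\pm|\le1$ on $\R^d$. Since $f_\pm$ is a trigonometric polynomial of degree at most one in each variable, Bernstein's inequality gives $f_\pm\in\F_1$.

Next, $I(X)=\langle G,\rho\rangle$ has variance $\tr\rho^2\le\gamma_1^D$. By Chebyshev's inequality,
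\[
P\big[|sI(X)|>a/2\big]\le64\,T\gamma_1^D\le1/16 .
\]

Finally, we bound the information about the sign. Since $\|\psi\|=1$, we have $f_\pm=s\,\psi^\top Z\psi$ with $Z=G\pm(a/s)\Id$. The oracle measures $Z$ against the matrices $\psi\psi^\top$ and $\partial_i(\psi\psi^\top)$ at the query points. Let $P_T$ project onto the span of all these matrices. Let $U$ project onto the orthogonal complement of $\psi(x_1),\dots,\psi(x_T)$. As a matrix, $U$ is orthogonal to every measurement, so
\[
\|P_T\,\Id\|^2=\|P_T(\Id-U)\|^2\le\|\Id-U\|^2\le T .
\]
For function values alone, this inequality is a form of Vyb\'iral's theorem \cite{Vyb}. By Lemma~\ref{lem:gauss}, the KL divergence between the transcripts for the two signs is at most $2a^2T/s^2=1/8$. By Pinsker's inequality, their total variation distance is at most $1/4$.

Choose the sign uniformly at random. The output fails to have that sign with probability at least $3/8$. So with probability at least $\frac38-\frac1{16}-\frac1{16}=\frac14$, the function is in $\F_1$ and the error is at least $a/2$. Hence $\epsilon_T^*\ge a/4\ge c/(\sqrt T\log T)$. \qed

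\section{Concluding Remarks}

Two quantitative questions remain. We determine $\log N(\F_1,\epsilon)$ only up to a constant factor, so the true base of the exponential is unknown. We also leave open the first point at which a randomized model can beat Monte Carlo by a constant factor. For an exact oracle it lies between $e^{cd^{1/5}}$ and $e^{Cd}$ queries. Finally, the proof of Lemma~\ref{lem:sim} uses no property of $v$ except smoothness and does not refer to integration. It may therefore carry other lower bounds built from disjoint bumps over to analytic functions with exact oracles.

\begin{thebibliography}{99}
\bibitem{AT} R.~J. Adler and J.~E. Taylor. \emph{Random Fields and Geometry}. Springer, 2007.
\bibitem{AH} A.~Alabdulkareem and J.~Honorio. Information-theoretic lower bounds for zero-order stochastic gradient estimation. arXiv preprint, 2020.
\bibitem{Bak} N.~S. Bakhvalov. On the approximate calculation of multiple integrals. \emph{J. Complexity}, 31:502--516, 2015. Russian original 1959.
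\bibitem{Boas} R.~P. Boas. \emph{Entire Functions}. Academic Press, 1954.
\bibitem{GL} R.~D. Gill and B.~Y. Levit. Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli}, 1:59--79, 1995.
\bibitem{HKNV} A.~Hinrichs, D.~Krieg, E.~Novak, and J.~Vyb\'iral. Lower bounds for the error of quadrature formulas for Hilbert spaces. \emph{J. Complexity}, 65:101544, 2021.
\bibitem{HNUW1} A.~Hinrichs, E.~Novak, M.~Ullrich, and H.~Wo\'zniakowski. The curse of dimensionality for numerical integration of smooth functions. \emph{Math. Comp.}, 83:2853--2863, 2014.
\bibitem{HNUW2} A.~Hinrichs, E.~Novak, M.~Ullrich, and H.~Wo\'zniakowski. The curse of dimensionality for numerical integration of smooth functions II. \emph{J. Complexity}, 30:117--143, 2014.
\bibitem{HL} J.~L. Hodges and E.~L. Lehmann. Some problems in minimax point estimation. \emph{Ann. Math. Statist.}, 21:182--197, 1950.
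\bibitem{Mathe} P.~Math\'e. The optimal error of Monte Carlo integration. \emph{J. Complexity}, 11:394--415, 1995.
\bibitem{MW} C.~A. Micchelli and G.~Wahba. Design problems for optimal surface interpolation. In \emph{Approximation Theory and Applications}. Academic Press, 1981.
\bibitem{NW08} E.~Novak and H.~Wo\'zniakowski. \emph{Tractability of Multivariate Problems, Volume I: Linear Information}. European Mathematical Society, 2008.
\bibitem{NW09} E.~Novak and H.~Wo\'zniakowski. Approximation of infinitely differentiable multivariate functions is intractable. \emph{J. Complexity}, 25:398--404, 2009.
\bibitem{Vyb} J.~Vyb\'iral. A variant of Schur's product theorem and its applications. \emph{Adv. Math.}, 368:107140, 2020.
\bibitem{Woj} J.~O. Wojtaszczyk. Multivariate integration in $C^\infty([0,1]^d)$ is not strongly tractable. \emph{J. Complexity}, 19:638--643, 2003.
\bibitem{W03} H.~Wo\'zniakowski. Open problems for tractability of multivariate integration. \emph{J. Complexity}, 19:434--444, 2003.
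\end{thebibliography}

\end{document}
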